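# Which Kernels Can Be Hashed? The Reach and the Cost of Weighted Locality Sensitive Hashing

Claude

*Autonomous unpublished manuscript*

## Abstract

Weighted locality sensitive hashing (WLSH), introduced by Kapralov, Nouri, Razenshteyn, Velingker and Zandieh (2020), estimates a kernel by sending each point to one bucket with a weight. It reaches some smooth kernels, at a cost exponential in the dimension $d$. We characterize the shift-invariant kernels that have an unbiased estimator with bounded buckets, over all hash families and all weights. Each of them can be hashed on a random grid with squared weights at most $2+\epsilon$, in every dimension. For radial kernels the dividing line is Krein's condition from prediction theory: the Matérn kernels can be hashed, and the Gaussian and rational quadratic kernels cannot. In fixed dimension, a truncation of Krein's integral determines the smallest bucket diameter that allows a spectral approximation of the kernel matrix. Finally, we show that nonnegative weights can be polynomial in $d$ for Matérn kernels, but must be $\exp(\Omega(d^{1/4}))$ for every four times differentiable product kernel.

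## 1 Introduction

Kernel methods work with a dense $n\times n$ matrix $K_{ij}=k(x^i-x^j)$, and hashing is one way to replace it by a sparse matrix. The random binning features of Rahimi and Recht (2007) estimate $k(x-y)$ by testing whether $x$ and $y$ fall in the same cell of a random grid. No unweighted hash family can do this for a smooth kernel, because one minus a collision probability obeys the triangle inequality (Charikar, 2002).

Kapralov et al. (2020) avoided this obstruction by weighting each point according to its position in its cell, through a bucket-shaping function $f$. They proved that averages of these *weighted LSH (WLSH)* estimators have the following property.

**Definition 1 (Oblivious subspace embedding).** A random matrix $\widetilde K$, built from features chosen independently of the data, is an $(\epsilon,\delta,\lambda)$-*OSE* for $K$ if with probability at least $1-\delta$,
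$$(1-\epsilon)(K+\lambda I)\preceq \widetilde K+\lambda I\preceq(1+\epsilon)(K+\lambda I).$$

**Kernel ridge regression (KRR).** Training a KRR model amounts to solving a linear system in $K+\lambda I$. An OSE gives a preconditioner for this system and controls the risk of the approximate predictor (Avron et al., 2017).

**The reach of WLSH estimators.** Kapralov et al. start from a bucket shape and study the kernel it produces. A user starts from a kernel. Their work was motivated by the Gaussian and Matérn kernels, but it gives no estimator for the Gaussian kernel or for the isotropic Matérn kernels. Our first result says which kernels any such scheme can reach.

**Theorem 2 (Main Theorem, informal version of Theorems 8 and 9).** *A shift-invariant kernel has an unbiased hashing estimator with bounded buckets if and only if it has a lower semicontinuous spectral density that dominates $|\widehat g|^2$ for one nonzero compactly supported $g$. In that case a random grid with squared weights at most $2+\epsilon$ suffices. For a radial kernel whose restriction to a line has spectral density $s_1$, the condition is*
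$$\int_1^\infty \frac{\log (1/s_1(\rho))}{\rho^2}\,d\rho<\infty .$$

By a theorem of Krein (1945), this integral diverges exactly when the Gaussian process along a line is determined by its past. So once weights are allowed, the obstacle to hashing is perfect predictability, and smoothness alone is no obstacle.

KRR needs only a spectral approximation, so some bias is acceptable. The same integral governs this question.

**Theorem 3 (Main Theorem, informal version of Theorems 13 and 14).** *Fix $d$ and an integrable radial kernel, and let $n^{-O(1)}\le\lambda\le n^{1-\Omega(1)}$. Up to multiplicative and additive constants, the smallest bucket diameter that allows an OSE on all $n$-point datasets is*
$$\int_1^\infty \frac{\min\{\log (1/s_1(\rho)),\ \log n\}}{\rho^2}\,d\rho .$$
*The lower bound holds for every matrix that vanishes on distant pairs, even one chosen after seeing the data.*

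| Kernel | Unbiased with bounded buckets? | Bucket diameter for an OSE |
|---|---|---|
| Matérn | yes | $O(1)$ |
| $e^{-\lVert x\rVert^p}$, $0<p<2$ | yes | $O(1)$ |
| $(1+\lVert x\rVert^2)^{-\alpha}$, $\alpha>d/2$ | no | $\Theta(\log\log n)$ |
| Gaussian | no | $\Theta(\sqrt{\log n})$ |

The rational quadratic kernel in the third row decays only polynomially, so discarding entries below $\lambda/n$ needs a radius of $n^{\Omega(1)}$. Spectrally, it is far more local than the Gaussian kernel.

**The cost of smoothness.** The number of hash functions in the OSE of Kapralov et al. is proportional to the largest squared weight $\|f\|_\infty^{2d}$. This is exponential in $d$ for any fixed smooth $f$. Theorem 2 removes the factor by using signed weights. With nonnegative weights, as in all of their examples, the cost depends on the kernel.

**Theorem 4 (informal version of Theorems 11 and 12).** *The Matérn kernel of order $\nu\ge1/2$ has an explicit unbiased estimator with nonnegative weights, one bucket per point on average, and squared weights $O_\nu(d^{2\nu-1})$. For a nonconstant, four times differentiable product kernel, every such estimator has weights $\exp(\Omega(d^{1/4}))$.*

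For $\nu\geq1$ we also give a signed Matérn estimator that hashes a point in $O(d)$ time and whose weights do not grow with $d$.

Our results leave the factor $n/\lambda$ in the number of hash functions unchanged. The general construction in Theorem 2 gives no bound on the grid widths. For product kernels a gap remains between $\exp(\Omega(d^{1/4}))$ and $\exp(O(d))$.

### 1.1 Related work

Similarities that are exact collision probabilities were studied by Charikar (2002), Chierichetti and Kumar (2015), and Gorodissky and Wagner (2026). The estimators of Charikar and Siminelakis (2017) reweight a collision by a function of both points, so they do not define feature maps. The embeddings of Avron et al. (2017) and Ahle et al. (2020) reduce the number of dense features and do not address locality.

In mathematical physics, a sum of compactly supported kernels is called a *finite range decomposition*. Hainzl and Seiringer (2002), Brydges and Talarczyk (2006) and Bauerschmidt (2013) give sufficient conditions for one to exist, which cover Matérn-type Green's functions. Theorem 8 gives a necessary and sufficient condition for continuous shift-invariant kernels. Our ball construction extends the case $\nu=1/2$, where the Matérn kernel is a scale mixture of Euclid's hat (Gneiting, 1999). Hashing with balls follows Andoni and Indyk (2006), and our reduction to a line is the turning bands method of Matheron (1973).

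Compactly supported substitutes for Matérn kernels are known in spatial statistics (Furrer et al., 2006; Bevilacqua et al., 2019), and the Gaussian upper bound in the table follows from plain truncation. The contribution of Theorem 3 is the general law with its matching lower bound. Our analytic tools are classical: Ingham's (1934) construction, the logarithmic integral (Koosis, 1988), and Hamilton's (1993) gradient estimate.

## 2 Preliminaries

We write $|x|$ for the Euclidean norm, $\mathbf 1=(1,\dots,1)$, and $\widehat g(\xi)=\int g(x)e^{-2\pi i x^\top\xi}dx$. A *kernel* is a continuous real positive definite function $k$ on $\mathbb R^d$ with $k(0)=1$. It has *spectral density* $s$ if $k(x)=\int s(\xi)e^{2\pi ix^\top\xi}d\xi$. The autocorrelation $(g\star g)(x)=\int g(y+x)\overline{g(y)}\,dy$ has spectral density $|\widehat g|^2$. We write $k'\preceq k$ when $k-k'$ is positive semidefinite.

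A *radial kernel* is a mixture $k(x)=\int e^{-\pi|x|^2/\ell^2}d\mu(\ell)$, where $\mu$ is a probability measure on $(0,\infty)$. These are exactly the functions of $|x|$ that are kernels in every dimension and vanish at infinity (Schoenberg, 1938). In $\mathbb R^d$ the spectral density is
$$s_d(\xi)=\int\ell^de^{-\pi\ell^2|\xi|^2}d\mu(\ell).$$
For $\rho\geq1$ we have $\ell e^{-\pi\ell^2\rho^2}\le1$. Together with Jensen's inequality this gives
$$s_1(\rho)^d\le s_d(\rho\mathbf 1)\le s_1(\rho)\le1 .\tag{1}$$
For $\rho\ge1$ and $0<L\le\infty$ we put
$$H(\rho)=\log\frac1{s_1(\rho)},\qquad \mathcal I(L)=\int_1^\infty\frac{\min\{H(\rho),L\}}{\rho^2}\,d\rho .$$

**Definition 5 (Estimators).** An *estimator* of $k$ is a random countable family of jointly measurable features $\varphi_b:\mathbb R^d\to\mathbb R$ such that $\widetilde k(x,y)=\sum_b\varphi_b(x)\varphi_b(y)$ has mean $k(x-y)$ for all $x,y$. Its *buckets* are the sets $B_b=\{\varphi_b\ne0\}$. We assume that their diameters, and the events that they lie in a given ball, are measurable.

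- The *weight* $M$ is the supremum of $\varphi_b(x)^2$.
- The *overlap* $N$ is the supremum over $x$ of the expected number of buckets containing $x$.
- A *WLSH estimator* has disjoint buckets. A *grid estimator* has its buckets in distinct cells of a randomly shifted cubic grid of random width.
- The estimator is *local* if $\sup_x\mathbb E\sum_b\varphi_b(x)^2\,1\{\operatorname{diam}B_b>R\}\to0$ as $R\to\infty$.

Locality is the precise meaning of "bounded buckets". For a shift-invariant scheme it says that the buckets containing a given point are almost surely bounded. The estimator of Kapralov et al. is local and has weight $\|f\|_\infty^{2d}$.

The matrix of a WLSH estimator lies between $0$ and $nMI$. The matrix Chernoff bound (Tropp, 2012) therefore gives the following, exactly as in Theorem 11 of Kapralov et al. (2020).

**Claim 6.** *The average of $O(\epsilon^{-2}(1+Mn/\lambda)\log n)$ independent copies of a WLSH estimator of weight $M$ is an $(\epsilon,1/\mathrm{poly}(n),\lambda)$-OSE for its mean.*

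We also use their construction with a general bucket shape.

**Claim 7.** *If $g:\mathbb R^d\to\mathbb C$ is bounded and vanishes outside a cube of side $w$, then $\operatorname{Re}(g\star g)$ has a grid estimator of width $w$ and weight at most $2w^d\|g\|_\infty^2$. For real $g$ the factor $2$ can be dropped.*

*Proof.* We may take the cube half-open. Draw $z\in[0,w)^d$ and $\vartheta\in[0,2\pi)$ uniformly, and for $j\in\mathbb Z^d$ set
$$\varphi_j(x)=\sqrt{2w^d}\,\operatorname{Re}\big(e^{i\vartheta}g(x-z-wj)\big).$$
Averaging $\varphi_j(x)\varphi_j(y)$ over $\vartheta$ gives $w^d\operatorname{Re}\big(g(x-z-wj)\overline{g(y-z-wj)}\big)$. Summing over $j$ and averaging over $z$ gives $\operatorname{Re}(g\star g)(x-y)$. For real $g$, omit $\sqrt2e^{i\vartheta}$. ∎

## 3 Kernels with a WLSH estimator

We prove the characterization in Section 3.1, treat Matérn kernels in Section 3.2, and bound nonnegative weights from below in Section 3.3.

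### 3.1 The family of hashable kernels

**Theorem 8 (Characterization).** *For a kernel $k$ on $\mathbb R^d$ the following are equivalent.*

*(a) $k$ has a local estimator, of any weight and overlap.*

*(b) $k$ is a countable sum of continuous, compactly supported, positive definite functions.*

*(c) $k$ has a lower semicontinuous spectral density $s$, and $s\ge|\widehat g|^2$ almost everywhere for some nonzero compactly supported $g\in L_1$.*

*(d) For every $\epsilon>0$, $k$ has a grid estimator of weight at most $2+\epsilon$.*

*Proof.* **(d)⇒(a).** The weight is bounded and the width is almost surely finite.

**(a)⇒(b).** For $R=1,2,\dots$ let
$$k_R(x,y)=\mathbb E\sum_b\varphi_b(x)\varphi_b(y)\,1\{\operatorname{diam}B_b\le R\}.$$
Then $0\preceq k_R\preceq k_{R+1}\preceq k$, and $k_R(x,y)=0$ when $|x-y|>R$. By Cauchy–Schwarz,
$$|k_R(x,y)-k_R(x',y)|^2\le2-2k(x-x').$$
So the averages of $x\mapsto k_R(y+x,y)$ over $y\in[-T,T]^d$ are bounded and equicontinuous. Along a subsequence $T\to\infty$ they converge, for every $R$, to a continuous function $\bar k_R$.

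A fixed shift of $y$ does not change the limit, so $\bar k_R(x-x')$ is also the limit of the averages of $k_R(y+x,y+x')$. Hence $0\preceq\bar k_R\preceq\bar k_{R+1}\preceq k$. Locality gives $\bar k_R(0)\to1$, and since $k-\bar k_R$ is positive definite, $\bar k_R\to k$ uniformly. Thus $k=\bar k_1+\sum_R(\bar k_{R+1}-\bar k_R)$.

**(b)⇒(c).** Write $k=\sum_jk^{(j)}$. Each $\widehat{k^{(j)}}$ is continuous and nonnegative, with integral $k^{(j)}(0)$. Their sum $s$ is lower semicontinuous and is a spectral density of $k$. For any nonzero term, $g=k^{(j)}/\|\widehat{k^{(j)}}\|_\infty^{1/2}$ satisfies $|\widehat g|^2\le s$.

**(c)⇒(d).** We first build nearly flat bucket shapes from $g$, and then show that they exhaust the spectrum.

Translate $g$ into a cube $[0,R]^d$. As $\widehat g$ is analytic, the open set $\mathcal U=\{\widehat g\ne0\}$ has a null complement. Fix a Lipschitz function $T$ supported in $[0,1]^d$ with $\|T\|_2=1$ and $\|T\|_\infty^2<1+\epsilon/2$. Let $g_{w,\omega}$ be the convolution of $g$ with $w^{-d/2}T(x/w)e^{2\pi i\omega^\top x}$. It is supported in $[0,w+R]^d$, and
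$$|\widehat{g_{w,\omega}}(\xi)|^2=|\widehat g(\xi)|^2\,\Psi_w(\xi-\omega),\qquad\Psi_w(\xi)=w^d|\widehat T(w\xi)|^2 .\tag{2}$$
Since $T$ is Lipschitz, uniformly in $x$ and $\omega$,
$$g_{w,\omega}(x)=w^{-d/2}e^{2\pi i\omega^\top x}\big(\widehat g(\omega)T(x/w)+O(1/w)\big).\tag{3}$$
Call $(w,\omega)$ *flat* if $(w+R)^d\|g_{w,\omega}\|_\infty^2\le(1+\epsilon/2)\|g_{w,\omega}\|_2^2$. By (3), on any compact subset of $\mathcal U$, all pairs $(w,\omega)$ with $w$ large enough are flat. Let $\mathcal C$ be the set of finite nonnegative combinations of the functions $\Psi_w(\cdot-\omega)$ with $(w,\omega)$ flat.

Every continuous $h\geq0$ with compact support in $\mathcal U$ is a uniform limit on $\mathbb R^d$ of elements of $\mathcal C$. Indeed, $\Psi_w$ is an approximate identity, so $h*\Psi_w\to h$ uniformly. Each $\Psi_w$ is uniformly continuous, so $h*\Psi_w$ is a uniform limit of Riemann sums with nodes in the support of $h$.

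Replace $s$ by $\max\{s,|\widehat g|^2\}$, which changes it only on a null set. Then $v=s/|\widehat g|^2$ is lower semicontinuous and at least $1$ on $\mathcal U$. It is therefore the increasing limit of continuous functions $v_j\ge1$, $j\geq 0$. Put $u_j=v_j-2^{-j}$, so that $u_0\ge0$ and $u_{j+1}\ge u_j+2^{-j-1}$. Choose continuous cutoffs $0\le\chi_j\le1$, compactly supported in $\mathcal U$, that are eventually $1$ at each point of $\mathcal U$.

Start from $S_0=0$. Given $S_j\in\mathcal C$ with $S_j\le u_j$ on $\mathcal U$, obtain $S_{j+1}$ by adding an element of $\mathcal C$ that is uniformly within $2^{-j-1}$ of $\chi_j(u_j-S_j)$. Then $S_{j+1}\le u_{j+1}$ on $\mathcal U$, and $S_{j+1}\ge u_j-2^{-j-1}$ wherever $\chi_j=1$. Hence $S_j\uparrow v$ on $\mathcal U$.

Multiplying by $|\widehat g|^2$ and using (2), we get $s=\sum_ip_i|\widehat{g_i}|^2$ almost everywhere. Here $p_i\geq0$, and each $g_i$ is a flat $g_{w,\omega}$ scaled to unit $L_2$ norm. Integrating gives $\sum_ip_i=1$ and $k=\sum_ip_i\operatorname{Re}(g_i\star g_i)$. Draw $i$ with probability $p_i$ and apply Claim 7 to $g_i$. ∎

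For irregular densities, finding $g$ in (c) is a minorant problem of the kind studied by Beurling and Malliavin (1962). For monotone densities it reduces to one integral. When that integral diverges, not even one bucket can be bounded.

**Theorem 9 (Dichotomy).** *Let $k$ have a lower semicontinuous spectral density $s$ that is a nonincreasing function of each $|\xi_l|$, and let*
$$\mathcal J=\int_1^\infty\rho^{-2}\log^+\frac1{s(\rho\mathbf 1)}\,d\rho .$$
*If $\mathcal J<\infty$, then $k$ satisfies the conditions of Theorem 8. If $\mathcal J=\infty$, then for every estimator of $k$ and every $x$, almost surely no bounded bucket contains $x$. For a radial kernel, in any dimension, $\mathcal J<\infty$ if and only if $\mathcal I(\infty)<\infty$.*

*Proof.* Suppose $\mathcal J<\infty$. Apply Lemma 15 (Appendix A) with $W(\rho)=1+\log^+(1/s(\rho\mathbf 1))$. It gives a compactly supported probability density $\psi$ with $|\widehat\psi(\xi)|^2\le s(|\xi|\mathbf 1)\le s(\xi)$ for $|\xi|\ge1$. For $|\xi|\le1$ we have $s(\xi)\ge s(\mathbf 1)>0$. So a small multiple of $\psi$ satisfies (c).

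Conversely, suppose a bounded bucket contains $x$ with positive probability. Let $k'(y,y')$ be the expected contribution to $\widetilde k(y,y')$ of the buckets inside a fixed ball. For a large ball, $k'(x,x)>0$, so $u=k'(\cdot,x)$ is nonzero and compactly supported. Since $0\preceq k'\preceq k$, the function $u$ lies in the reproducing kernel Hilbert space of $k$ (Aronszajn, 1950). Thus $u$ is continuous and $\int|\widehat u|^2/s<\infty$.

By Fubini's theorem there is a line $\xi_\rho=\xi_0+\rho\mathbf 1$ on which $|\widehat u|^2/s$ is integrable and $\widehat u$ is not identically zero. Choose $\xi_0$ on it with nonnegative coordinates. For almost every $\rho\geq1$,
$$\log^+\frac1{s(\rho\mathbf 1)}\le\log^+\frac1{s(\xi_\rho)}\le\frac{|\widehat u(\xi_\rho)|^2}{s(\xi_\rho)}+2\big|\log|\widehat u(\xi_\rho)|\big| .$$
The function $\rho\mapsto\widehat u(\xi_\rho)$ is the Fourier transform of a compactly supported measure, so Lemma 16 gives $\mathcal J<\infty$. The statement on radial kernels follows from (1). ∎

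The density $s_1$ decays polynomially for Matérn kernels and for $e^{-|x|^p}$ with $p<2$. For rational quadratic kernels $H(\rho)=\Theta(\rho)$, and for the Gaussian kernel $H(\rho)=\Theta(\rho^2)$. In these three cases $\mathcal I(L)$ is $O(1)$, $\Theta(\log L)$ and $\Theta(\sqrt L)$, as in the table of Section 1.

### 3.2 Explicit estimators for Matérn kernels

The Matérn kernel of order $\nu$ is $k(x)=\frac{2^{1-\nu}}{\Gamma(\nu)}|x|^\nu K_\nu(|x|)$. Its spectral density is proportional to $(1+|2\pi\xi|^2)^{-\nu-d/2}$. Let $j_\alpha(z)=\Gamma(\alpha+1)(2/z)^\alpha J_\alpha(z)$ be the normalized Bessel function.

**Claim 10.** *Let $w=\sqrt{GG'}$, where $G$ and $G'$ are independent unit-scale Gamma variables with shapes $\nu+\frac12$ and $2\nu+\frac d2$. Let $\alpha=\nu+\frac{d-1}2$. Then $\mathbb E[w^dj_\alpha(w\rho)^2]$ is proportional to $(1+\rho^2)^{-\nu-d/2}$.*

**Theorem 11 (Matérn estimators).** *Draw $w$ as in Claim 10.*

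*(i) Let $\nu\ge\frac12$, and let $f$ be the multiple of $(1-|x|^2)_+^{\nu-1/2}$ with mean square $1$ on the unit ball. Draw centers $z$ from a Poisson process with one point per ball of radius $w$ on average. The features $f((x-z)/w)$ form a nonnegative local estimator of the Matérn kernel, with overlap $1$ and weight*
$$\frac{\Gamma(d/2+2\nu)}{\Gamma(d/2+1)\Gamma(2\nu)}=O_\nu(d^{2\nu-1}).$$

*(ii) Let $\nu\ge1$ and $d=2q+1$, appending a zero coordinate if necessary. Let $f(t)=(1-t^2)_+^{\nu-1/2}p_q(t)$, where $p_q$ is the orthonormal polynomial of degree $q$ for the weight $(1-t^2)^{\nu-1/2}$ on $[-1,1]$. Project onto a uniformly random unit vector and apply Claim 7 on the line to $w^{-1/2}f(t/w)/\|f\|_2$. This is a WLSH estimator of the Matérn kernel with weight $O_\nu(1)$, and it hashes a point in $O(d)$ arithmetic operations.*

The proofs are in Appendix B. For $d=1$ and $\nu=\frac12$, the diameter $2w$ has density $te^{-t}$, which is the width distribution of Rahimi and Recht.

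The buckets in (ii) are slabs. By Claim 6 they give an OSE with $O_\nu(\epsilon^{-2}(1+n/\lambda)\log n)$ hash functions in every dimension. For (i) we do not claim a fast way to find the balls containing a point in high dimension.

### 3.3 The cost of nonnegative weights

For the smooth product kernels of Kapralov et al., no choice of buckets matches Theorem 11(i).

**Theorem 12 (Lower bound on nonnegative weights).** *Let $k_1$ be a nonconstant kernel on $\mathbb R$ whose spectral measure has a finite moment of order $2+p$, where $0<p\le2$. There is $c>0$ such that for every $d$, every estimator of $k(x)=\prod_{l=1}^dk_1(x_l)$ with nonnegative features satisfies*
$$MN\ge\tfrac1{100}\exp\big(c\,d^{\,p/(2p+4)}\big).$$
*If $k_1$ is four times differentiable, the exponent of $d$ is $1/4$.*

The estimator need not be local or shift-invariant.

**Proof sketch.** For a product kernel the squared frequency concentrates, so the feature map is nearly an eigenfunction of the Laplacian. It therefore keeps its shape under the heat flow for a long time. If $MN$ is small, Hamilton's estimate then gives an almost sharp pointwise bound on its logarithmic gradient. From this bound we build a bounded vector field whose divergence is uniformly negative, which is impossible. The full proof is in Appendix B.

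## 4 Spectral approximation and Kernel Ridge Regression (KRR)

We now allow bias and ask only for the guarantee of Definition 1. In this section constants may depend on the kernel, on $d$, and on the parameters fixed in each statement. They do not depend on $n$, $\lambda$ or the data.

### 4.1 Oblivious subspace embedding with the smallest buckets

**Theorem 13.** *Fix an integrable radial kernel on $\mathbb R^d$, $\epsilon\in(0,1)$ and $A>0$. For every $n\ge2$ there is a grid estimator, of a slightly modified kernel, whose width is always $O(1+\mathcal I(\log n))$ and which has the following property. For any $n$ points and any $\lambda\ge n^{-A}$, the average of $O((1+n/\lambda)\log^{1+d/2}n)$ independent copies is an $(\epsilon,1/\mathrm{poly}(n),\lambda)$-OSE for $K$.*

*Proof.* We prove the statement with error $O(\epsilon)$, where the implied constant is absolute. Let $s=s_d$ and $G_\ell(x)=(2/\ell)^{d/2}e^{-2\pi|x|^2/\ell^2}$. Then
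$$\widehat G_\ell(\xi)=\ell^{d/2}e^{-\pi\ell^2|\xi|^2/2},\qquad k=\int G_\ell\star G_\ell\,d\mu(\ell).$$
We will multiply all the $G_\ell$ by one cutoff adapted to $k$.

*Large scales.* Integrability of $k$ means $\int\ell^dd\mu<\infty$. Choose $\ell_0$ with $\int_{\ell>\ell_0}\ell^dd\mu\le\epsilon^2\int_{\ell\le\ell_0}\ell^dd\mu$. Since $e^{-\pi\ell^2|\xi|^2}$ is nonincreasing in $\ell$, the scales $\ell>\ell_0$ contribute at most $\epsilon^2s(\xi)$ to $s(\xi)$. For these scales put $g_\ell=0$.

*The cutoff.* For $\rho\ge1$ let
$$U(\rho)=d\min\{H(\rho),(A+1)\log n\}+(d+1)\log(2\rho),$$
and put $U(\rho)=U(1)$ for $\rho<1$. By (1),
$$e^{-U(|\xi|)}\le s(\xi)+n^{-A-1}r(\xi),\qquad r(\xi)=\max\{1,|\xi|\}^{-d-1}.\tag{4}$$
Let $R=C_0(1+\mathcal I(\log n))$ for a large constant $C_0$. As $U$ is nondecreasing, for $\rho\geq 1$ we have
$$U(\rho)\le\rho\int_1^\infty U(t)t^{-2}dt\le R\rho .\tag{5}$$
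Lemma 15 with $W(\rho)=U(2\rho)+(d+1)\log(2\rho)$ gives a probability density $\psi$ on $[-R,R]^d$ with
$$\int_{|\zeta|\ge\rho/2}|\widehat\psi(\zeta)|\,d\zeta\le Ce^{-U(\rho)}\qquad\text{for all }\rho\ge0 .$$
For $\rho\le2$ this uses $U(2)=O(1)$. Let $\chi=\psi*1_{[-2R,2R]^d}$. Then $0\le\chi\le1$, $\chi=1$ on $[-R,R]^d$, $\chi=0$ outside $[-3R,3R]^d$, and $|\widehat\chi|\le(4R)^d|\widehat\psi|$. For $\ell\le\ell_0$ put $g_\ell=\chi G_\ell$.

*The error of the cutoff.* We bound $e_\ell=\widehat G_\ell-\widehat g_\ell$ in two ways, with constants $C$ independent of $C_0$. First,
$$|e_\ell(\xi)|\le\int_{|x|\ge R}G_\ell\le Ce^{-\pi R^2/\ell^2}.$$
Second, split the convolution $\widehat g_\ell(\xi)=\int\widehat G_\ell(\xi-\zeta)\widehat\chi(\zeta)d\zeta$ at $|\zeta|=|\xi|/2$. This gives
$$|e_\ell(\xi)|\le CR^d\big(e^{-\pi\ell^2|\xi|^2/8}+e^{-U(|\xi|)}\big).$$
Multiply the two bounds, and use (5) together with $\frac{R^2}{2\ell^2}+\frac{\ell^2|\xi|^2}8\ge\frac{R|\xi|}2$. We obtain
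$$|e_\ell(\xi)|^2\le CR^de^{-\pi R^2/(2\ell_0^2)}\,e^{-U(|\xi|)} .$$
For $C_0$ large, the factor in front of $e^{-U}$ is at most $\epsilon^2/(1+\|r\|_1)$. Using (4) and adding the large scales,
$$\int|\widehat G_\ell-\widehat g_\ell|^2d\mu\le2\epsilon^2s+\epsilon^2n^{-A-1}\,r/\|r\|_1 .$$

*The quadratic form.* Let $K'$ be the kernel matrix of $\int g_\ell\star g_\ell\,d\mu$. For $\beta\in\mathbb R^n$ put $b(\xi)=|\sum_j\beta_je^{2\pi i\xi^\top x^j}|^2$, so $b\le n|\beta|^2$. The triangle inequality in $L_2(b(\xi)\,d\xi\,d\mu)$ gives
$$\Big(\sqrt{\beta^\top K'\beta}-\sqrt{\beta^\top K\beta}\Big)^2\le2\epsilon^2\beta^\top K\beta+\epsilon^2n^{-A}|\beta|^2\le2\epsilon^2\beta^\top(K+\lambda I)\beta .$$
So $K'+\lambda I$ is within a factor $1\pm O(\epsilon)$ of $K+\lambda I$.

*Sampling.* Restrict each $g_\ell$ to $[-\tau\ell,\tau\ell]^d$, where $\tau=C\sqrt{\log n}$. This changes $g_\ell$ by at most $\epsilon n^{-A-1}$ in $L_2$, so it changes $K'$ by at most $2\epsilon\lambda$ in operator norm. Draw $\ell\sim\mu$ and apply Claim 7 with width $\min\{6R,2\tau\ell\}$. The weight is at most $(2\tau\ell)^d(2/\ell)^d=(4\tau)^d$, and Claim 6 completes the proof. ∎

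### 4.2 A matching lower bound

Neither a different hash family nor knowledge of the data improves on this diameter.

**Theorem 14 (Lower bound on the diameter).** *Fix a radial kernel and $a\in(0,1)$. There are $c,C>0$ and, for every large $n$, a list of $n$ collinear points with the following property. Let $0<\lambda\le n^{1-a}$ and $\kappa\ge1$. If a symmetric matrix $\widetilde K$ has $\widetilde K_{ij}=0$ whenever $|x^i-x^j|>D$, and*
$$\kappa^{-1}(K+\lambda I)\preceq\widetilde K+\lambda I\preceq\kappa(K+\lambda I),$$
*then $D\ge c\,\mathcal I(\log n)-C-\log\kappa$.*

**Proof sketch.** We test both matrices on a wave packet of frequency $\rho$. The quadratic form of $\widetilde K+\lambda I$ is then a trigonometric polynomial in $\rho$ with frequencies in $[-D,D]$. It must decay with $s_1$ down to the level $n^{-\Omega(1)}$, and Lemma 16 limits how quickly such a polynomial can decay. The full proof is in Appendix C.

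## A Basic lemmas and claims

Both lemmas are classical. We prove the quantitative forms that we use.

**Lemma 15 (after Ingham).** *Let $W:[1,\infty)\to[1,\infty)$ be nondecreasing, with $V=\int_1^\infty W(\rho)\rho^{-2}d\rho<\infty$. There is a probability density $\psi$ supported in $[-8\sqrt d\,V,8\sqrt d\,V]^d$ with $|\widehat\psi(\xi)|\le e^{-W(|\xi|)}$ for $|\xi|\ge1$.*

*Proof.* For each $j\ge0$ take $\lceil W(2^{j+1})\rceil$ independent vectors, uniform on $[-a_j,a_j]^d$ with $a_j=\sqrt d\,2^{-j}$. Let $\psi$ be the density of the sum of all these vectors. The support bound follows from
$$W(2^{j+1})\,2^{-j-2}\le\int_{2^{j+1}}^{2^{j+2}}W(\rho)\rho^{-2}d\rho .$$
If $2^j\le|\xi|\le2^{j+1}$, then some coordinate has $a_j|\xi_l|\ge1$. Each vector of level $j$ then contributes a factor of modulus at most $1/(2\pi)<1/e$ to $\widehat\psi(\xi)$. ∎

**Lemma 16 (Logarithmic integral).** *Let $P$ be the Fourier transform of a finite complex measure on $[-D,D]$, and let $p_y(\rho)=\frac{y}{\pi(y^2+\rho^2)}$. For every real $\rho_0$,*
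$$\log|P(\rho_0)|\le4\pi D+\int_{\mathbb R}\log|P(\rho)|\,p_2(\rho-\rho_0)\,d\rho .$$
*In particular, if $P\not\equiv0$, then $\int|\log|P(\rho)||\,(1+\rho^2)^{-1}d\rho<\infty$.*

*Proof.* The log-modulus of a bounded analytic function on a half-plane is at most the Poisson integral of its boundary values. Apply this to $e^{2\pi iDz}P(z)$ on $\operatorname{Im}z>0$ and to $e^{-2\pi iD(z-i)}P(z)$ on $\operatorname{Im}z<1$:
$$\log|P(x+i)|\le2\pi D+\int\log|P(\rho)|\,p_1(\rho-x)\,d\rho,$$
$$\log|P(\rho_0)|\le2\pi D+\int\log|P(x+i)|\,p_1(x-\rho_0)\,dx .$$
Combine these using $p_1*p_1=p_2$. For the last statement, choose $\rho_0$ with $P(\rho_0)\neq0$ and note that $P$ is bounded on $\mathbb R$. ∎

## B Omitted proofs from Section 3

**Proof of Claim 10.** The factor $w^d$ raises both Gamma shapes by $d/2$, to $\alpha+1$ and $2\alpha+1$. Under this new law, $\mathbb Ew^{2j}=(\alpha+1)_j(2\alpha+1)_j$ in rising factorial notation. The series for a product of Bessel functions (Watson, 1944, §5.4) reads
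$$j_\alpha(z)^2=\sum_{j\ge0}\frac{(\alpha+\frac12)_j\,(-z^2)^j}{j!\,(\alpha+1)_j(2\alpha+1)_j}.$$
For $|\rho|<1$, termwise integration converges absolutely and gives $\mathbb E\,j_\alpha(w\rho)^2=(1+\rho^2)^{-\alpha-1/2}$. Both sides are analytic in the strip $|\operatorname{Im}\rho|<1$, because $|j_\alpha(z)|\le e^{|\operatorname{Im}z|}$ and $2w\le G+G'$. So the identity holds for all real $\rho$. Finally, $\alpha+\frac12=\nu+\frac d2$. ∎

**Proof of Theorem 11.** We use the standard fact that the Fourier transform of $(1-|x|^2)_+^b$ on $\mathbb R^m$ is proportional to $j_{b+m/2}(2\pi|\xi|)$.

(i) The mean of the estimator is $\mathbb E\,(f\star f)((x-y)/w)/\|f\|_2^2$. It equals $1$ at $x=y$, and its spectral density is proportional to $\mathbb E[w^dj_\alpha(2\pi w|\xi|)^2]$. By Claim 10 it is the Matérn kernel. The overlap is $1$ by the choice of intensity, and locality holds because $w$ is finite. The weight $f(0)^2$ is the reciprocal of
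$$d\int_0^1(1-t^2)^{2\nu-1}t^{d-1}dt=\frac{\Gamma(d/2+1)\Gamma(2\nu)}{\Gamma(d/2+2\nu)}.$$

(ii) By Rodrigues' formula, $f$ is a multiple of the $q$-th derivative of $(1-t^2)_+^{q+\nu-1/2}$. Thus $\widehat f(\rho)$ is proportional to $\rho^qj_\alpha(2\pi\rho)$, where $\alpha=q+\nu$. By Claim 10, the mean of the estimator on the line has spectral density proportional to
$$\mathbb E\big[w|\widehat f(w\rho)|^2\big]\ \propto\ \rho^{d-1}\,\mathbb E\big[w^dj_\alpha(2\pi w\rho)^2\big]\ \propto\ \rho^{d-1}(1+4\pi^2\rho^2)^{-\nu-d/2}.$$
If $\rho$ has this density and $u$ is an independent uniform unit vector, then $\rho u$ has the Matérn spectral density. So the estimator is unbiased.

Its weight is $2\|f\|_\infty^2/\|f\|_2^2$. Nevai, Erdélyi and Magnus (1994) prove that for every degree $q$ and every $t\in[-1,1]$,
$$(1-t^2)^\nu p_q(t)^2\le b_\nu:=\tfrac{2e}\pi\big(2+\sqrt2(\nu-\tfrac12)\big).$$
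As $\nu\ge1$, this gives $\|f\|_\infty^2\le b_\nu$. It also bounds the probability density $(1-t^2)^{\nu-1/2}p_q(t)^2$ by $b_\nu(1-t^2)^{-1/2}$. With $\theta=1/(4b_\nu)$, that density therefore has mass at least $\frac12$ on $|t|\le\cos\theta$. Hence $\|f\|_2^2\ge\frac12(\sin\theta)^{2\nu-1}$, and the weight is $O_\nu(1)$. The projection and the three-term recurrence for $p_q$ each take $O(d)$ operations. ∎

**Proof of Theorem 12.** Assume $M$ and $N$ are finite, and put $A=\sqrt M$. Regard $\varphi(x)=(\varphi_b(x))_b$ as a function on the product of the probability space with counting measure on the labels $b$. Norms, inner products and unmarked integrals refer to this space. For all $x,y$,
$$\langle\varphi(x),\varphi(y)\rangle=k(x-y),\qquad0\le\varphi(x)\le A,\qquad\|\varphi(x)\|_1\le\sqrt N .$$
In particular $A\sqrt N\ge1$. Let $B=\log(10A\sqrt N)>1$. It suffices to show that $B\ge c\,d^{\,p/(2p+4)}$.

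*Step 1: the heat flow nearly preserves $\varphi$.* Rescaling space changes neither $M$ nor $N$. So we may assume that, under the spectral measure of $k$, the variable $S=|2\pi\xi|^2$ equals $\frac1d\sum_lY_l$. Here the $Y_l$ are independent copies of a variable $Y\ge0$ that depends only on $k_1$, is not almost surely zero, and has $\mathbb EY^{1+p/2}<\infty$.

Let $\varphi_t=e^{t\Delta}\varphi$, with the heat flow acting on $x$. For every $x$,
$$\|\varphi_t(x)\|_2^2=\mathbb Ee^{-2tS}=:e^{-2\gamma(t)}.$$
Under the law of $S$ tilted by $e^{-2tS}$, the mean is $\gamma'(t)$ and the variance is $\sigma_t^2=-\gamma''(t)/2$. The $Y_l$ remain independent under this tilt. For $0<\theta\le2$ we have
$$\mathbb Ee^{-\theta Y}\ge\mathbb Ee^{-2Y},\qquad \mathbb E\,Y^2e^{-\theta Y}\le\theta^{p/2-1}\,\mathbb EY^{1+p/2}.$$
Taking $\theta=2u/d$ gives $u\sigma_u^2\le C(u/d)^{p/2}$ for $0<u\le d$.

Fix $t=c_0d^{\,p/(p+2)}$, with the constant $c_0\le1$ so small that $u\sigma_u^2\le0.01/t$ for all $u\le t$. Let $\Lambda=\gamma'(t)$. Then
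$$\Lambda\ge\mathbb E\,Ye^{-2Y}>0,\qquad\sigma_t\le\frac{0.1}t,\qquad\gamma(t)-t\Lambda=\int_0^t2u\sigma_u^2\,du\le0.02 .\tag{6}$$
Put $\phi=e^{\gamma(t)}\varphi_t$. The spectral representation of $k$ gives, for every $x$,
$$\|\phi\|_2=1,\qquad\|\nabla\phi\|_2^2=\Lambda,\qquad\|\Delta\phi+\Lambda\phi\|_2=\sigma_t,\qquad\langle\varphi,\phi\rangle=e^{\gamma(t)-2\gamma(t/2)}\ge0.9 .\tag{7}$$
The last inequality follows from (6) and the concavity bound $\gamma(t/2)\le\gamma(t)-t\Lambda/2$.

*Step 2: a pointwise gradient bound.* Each feature of $\varphi_t$ is either identically zero, and can be discarded, or smooth and positive. Hamilton's estimate states that
$$t\,|\nabla\log\varphi_t|^2\le\log(A/\varphi_t).$$
To verify it, write $\varphi_t(x)=\mathbb E\,\varphi(x+\sqrt{2t}\,Z)$ for a standard Gaussian vector $Z$. Reweight $Z$ by the density $\varphi(x+\sqrt{2t}\,Z)/\varphi_t(x)$, which is at most $A/\varphi_t(x)$. The reweighted mean is $z=\sqrt{2t}\,\nabla\log\varphi_t(x)$. Jensen's inequality for $e^{z^\top Z}$ gives $e^{|z|^2}\le(A/\varphi_t)e^{|z|^2/2}$, which is the estimate.

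Let $v=\log(A/\phi)$. By (6),
$$|\nabla\phi|^2\le\frac{v+\gamma(t)}t\,\phi^2\le\Big(\Lambda+\frac{v+1}t\Big)\phi^2 .\tag{8}$$

*Step 3: a constant fraction of $\phi^2$ lies where $|v|\le B$.* Where $v>B$ we have $\phi<1/(10\sqrt N)$. Where $v<-B$ we have $\varphi\le\phi/10$. Each of these regions contributes at most $0.1$ to $\langle\varphi,\phi\rangle$. By (7) and Cauchy–Schwarz, for every $x$,
$$\int_{|v|\le B}\phi^2\ge0.7^2>\tfrac14 .\tag{9}$$

*Step 4: the vector field.* Define a Lipschitz function $F$ as follows.

- For $v\le-B$, $F(v)=e^{v+B}$.
- On $[-B,B]$, $F$ rises linearly from $1$ to $2$.
- On $[B,33B]$, $F$ falls linearly from $2$ to $0$, and it is zero afterwards.

Set $F'(\pm B)=1/(2B)$ and $F'(33B)=0$. Then $0\le F\le2$ and $0\le F-F'\le3$. By (9),
$$\int F'(v)\phi^2\ge\frac14\cdot\frac1{2B}-\frac1{16B}=\frac1{16B}.$$
The vector field $J(x)=\int F(v)\,\phi\nabla\phi$ satisfies $|J|\le2\sqrt\Lambda$. Since $\nabla v=-\nabla\phi/\phi$, its weak divergence is
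$$\operatorname{div}J=\int F\,\phi\Delta\phi+\int(F-F')|\nabla\phi|^2 .$$
The values assigned at the corners of $F$ do not matter here, because $\nabla\phi=0$ almost everywhere on a level set of $\phi$. All terms are integrable by (7).

Now use (7), (8), and the fact that $v+1\le34B$ wherever $F-F'\ne0$:
$$\operatorname{div}J\le-\Lambda\int F\phi^2+2\sigma_t+\Big(\Lambda+\frac{34B}t\Big)\int(F-F')\phi^2\le-\frac{\Lambda}{16B}+\frac{103B}t .$$
By the divergence theorem, the average divergence of a bounded field over a ball tends to zero as the radius grows. So the right-hand side is nonnegative. This gives $B^2\ge\Lambda t/1648=\Omega(d^{\,p/(p+2)})$, and $MN=e^{2B}/100$. ∎

## C Omitted proofs from Section 4

**Proof of Theorem 14.** Let $m=\lfloor n^a\rfloor$, $h=m^{-1/2}$ and $q=\lfloor n/(m+1)\rfloor$. On the first coordinate axis, place $q$ points at each of the sites $0,h,\dots,mh$. Place any remaining points at $0$; the test vectors will vanish on them.

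Let $b_j=\binom mj2^{-m}$. For real $\rho$, let $\beta(\rho)$ have the entry $q^{-1}b_je^{2\pi i\rho jh}$ at each of the $q$ points at site $jh$. Define
$$Q(\rho)=\beta(\rho)^*(K+\lambda I)\beta(\rho),\qquad P(\rho)=\beta(\rho)^*(\widetilde K+\lambda I)\beta(\rho).$$
Then $\kappa^{-1}Q\le P\le\kappa Q$, and $P$ is the Fourier transform of a finite measure on $[-D,D]$.

We have $\sum_jb_j^2\le\max_jb_j=O(h)$ and $\lambda/q=O(1)$. Hence
$$Q(\rho)=\int s_1(\xi)\,E(\xi-\rho)\,d\xi+O(h),\qquad E(\xi)=\cos^{2m}(\pi h\xi),$$
where the $O(h)$ term is nonnegative. Since $mh^2=1$,
$$1-\pi^2\xi^2\le E(\xi)\le\exp\big(-\pi^2\operatorname{dist}(\xi,\mathbb Z/h)^2\big).$$
It follows that $Q(0)\ge c$ and that $Q\le C$ everywhere.

Now let $2\le\rho\le1/(2h)$. For $|\xi|\le\rho/2$, the distance from $\xi-\rho$ to $\mathbb Z/h$ is at least $\rho/2$. This range therefore contributes at most $e^{-\rho^2}$ to $Q(\rho)$.

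The function $E$ has integral at most $1$ over each period, and $s_1$ is a probability density that decreases in $|\xi|$. So the range $|\xi|>\rho/2$ contributes at most
$$2\sum_{j\ge0}s_1(\rho/2+j/h)\le2s_1(\rho/2)+h .$$
Thus $Q(\rho)\le e^{-\rho^2}+2e^{-H(\rho/2)}+Ch$.

Since $\mu$ gives positive mass to some compact interval, $H(\rho)\le C\rho^2$ for $\rho\geq1$. Also $\log(1/h)=\Omega(\log n)$. Therefore
$$\log\frac{Q(0)}{Q(\rho)}\ge c\min\{H(\rho/2),\log n\}-C\qquad\text{for }2\le\rho\le\frac1{2h},$$
and the left-hand side is at least $-C$ for all other $\rho$. Lemma 16 with $\rho_0=0$ now gives
$$4\pi D\ge\int\log\frac{P(0)}{P(\rho)}\,p_2(\rho)\,d\rho\ge c\int_1^{1/(4h)}\frac{\min\{H(\rho),\log n\}}{\rho^2}\,d\rho-C-2\log\kappa .$$
The range $\rho>1/(4h)$ contributes at most $4h\log n=o(1)$ to $\mathcal I(\log n)$, which completes the proof. ∎
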